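# Markets for Indivisible Goods Encode Diophantine Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the existence of a *competitive equilibrium from equal incomes* when indivisible goods come in identical copies and the buyers have additive valuations. We fix the buyers, the kinds of goods and the valuations, and let only the numbers of copies vary. We show that such markets can encode every Diophantine equation, using only the values 0, 3 and 4. As a result, there is a fixed market for which existence is NP-complete when the supplies are written in binary. There is also a fixed market for which it is undecidable whether an equilibrium appears along a given arithmetic progression of supplies. The results concern exact equilibria with exactly equal budgets. They hold whether or not copies must share a price, and whether or not budgets must be exhausted.

## 1 Introduction

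A classical way to divide goods fairly is to give everyone the same amount of artificial money and find prices at which the market clears [19]. The outcome is a *competitive equilibrium from equal incomes* (CEEI). For divisible goods and additive utilities it is obtained from the convex program of Eisenberg and Gale [12]. For indivisible goods it may fail to exist, and one would like to describe the markets that have one.

Bouveret and Lemaître [4] placed the CEEI at the top of a scale of fairness criteria and asked how hard it is to decide existence. Brânzei, Hosseini and Miltersen [5] gave a short characterization for *perfect complements*: there must be at least as many items as buyers, and no two buyers may want only the same single item. For *perfect substitutes*, that is, additive valuations, they proved NP-hardness, as did Aziz [1]. Other work relaxes the equality of budgets [2], or both this equality and market clearing [9]. When money has intrinsic value, there are structural conditions on preferences that guarantee existence [3].

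The hardness proofs in [1, 5] place a combinatorial instance in a growing table of valuations. They leave room for a characterization in the common situation where a given group of buyers shares many copies of a few kinds of goods. Several results point in that direction. With a bounded number of goods, approximate equilibria for indivisible goods and linear utilities can be found in polynomial time [10], and so can exact equilibria in broad classes of divisible markets [11]. Bredereck, Kaczmarczyk, Knop and Niedermeier [6, 7] use integer programming to find envy-free and Pareto optimal allocations for few buyers and few kinds. Recent hardness results for related allocation problems let the number of distinct items or the number of buyers grow [8, 17].

In this paper we show that additive markets admit no such characterization, *even when the entire table of valuations is fixed*. For every polynomial equation with integer parameters we build one market and write the parameters into its supplies. Once the supplies are large enough, the market has an equilibrium exactly when the equation has a solution in positive integers.

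This gives a fixed market for which existence is NP-complete with supplies in binary. It also gives a fixed market for which no algorithm can tell whether repeatedly adding the same shipment to a given stock will ever produce an equilibrium. The second consequence needs no complexity assumption. It rules out any description of the supplies admitting a CEEI by linear inequalities and congruences, although the supplies admitting an envy-free and Pareto optimal allocation always have such a description.

Garg, Mehta, Vazirani and Yazdanbod [13] encoded polynomial equations over the reals in exchange markets with divisible goods and Leontief utilities. Our equations are over the integers, and our utilities are linear. From the reductions in [5] we borrow the device of a buyer whose utility is one unit below a target, which forces every bundle reaching the target to be unaffordable.

## 2 Competitive Equilibrium from Equal Incomes

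A *market* $\mathcal M=(N,M,\mathbf v)$ has a set $N$ of $n$ buyers, a set $M$ of $m$ kinds of goods, and nonnegative integer values $v_{i,j}$. A *supply* $\mathbf s\in\mathbb Z_{\ge0}^m$ specifies the number of copies of each kind. Each copy is an indivisible *item*, and a *bundle* is a set of these items. Every buyer $i$ has:

- An additive utility, to which each item of kind $j$ contributes $v_{i,j}$.
- A budget of 1, which has no value outside the market.

An outcome consists of disjoint bundles $X_1,\dots,X_n$ and a price $p(g)\ge0$ for every item $g$. It is a *weak equilibrium* if:

- $p(X_i)\le1$ for every buyer $i$.
- Every bundle that $i$ strictly prefers to $X_i$ costs more than 1.
- Every unsold item has price zero.

One may further require that $p(X_i)=1$ for all $i$, that items of the same kind have the same price, or both. Adding the first requirement gives the definition in [5]. An outcome meeting both is a *strong equilibrium*. Statements that just say "equilibrium" hold for each of these four notions. Under all four, no buyer envies another.

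Table 1 collects the results.

| Input, for a fixed additive market | Envy-free and Pareto optimal | CEEI |
|---|---|---|
| Supply $\mathbf s$ in unary | P | P |
| Supply $\mathbf s$ in binary | P | **NP-complete** |
| Progression $\mathbf s,\ \mathbf s+\mathbf t,\ \mathbf s+2\mathbf t,\dots$ | Decidable | **Undecidable** |

*Table 1: Complexity of deciding existence. The last row asks whether some term of the progression has a solution. The bold entries hold for particular markets with values in $\{0,3,4\}$, and the others hold for every fixed market.*

The upper bounds follow from standard tools.

**Proposition 1.** *Fix a market. Existence of an equilibrium is in P for unary supplies and in NP for binary supplies. The set of supplies with an envy-free and Pareto optimal allocation is described by a Boolean combination of linear inequalities and congruences.*

*Proof.* The prices supporting a given allocation form a convex set. This set is invariant under permuting the copies of one kind held by one buyer. By averaging, it suffices to use one price for each pair of a buyer and a kind.

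The equilibrium conditions then become weak and strict linear inequalities in $nm$ unknowns, with integer coefficients bounded by the supplies. For unary supplies there are polynomially many allocations and inequalities, up to symmetry. For binary supplies, a feasible system has a rational solution of polynomial length. We guess it together with the allocation. Each buyer's optimality is then an integer program in fixed dimension, which is solvable in polynomial time [14].

Existence of an envy-free and Pareto optimal allocation is a first-order statement about $\mathbf s$ in $(\mathbb N,+)$, because the values are constants. The last claim follows from Presburger's quantifier elimination [18]. The decidability of that theory gives the remaining upper bound in Table 1. ∎

## 3 Perfect Substitutes

All our markets have the following form.

**Definition 1 (Weighted Market).** Every kind has a *weight*, equal to 3 or 4, and every buyer *accepts* a set of kinds. A buyer values an accepted item at its weight and any other item at zero. We write $w(Y)$ for the total weight of a bundle $Y$.

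Let $|\cdot|$ denote the maximum norm. Our main result is the following.

**Theorem 1.** *Let $P(\mathbf a,\mathbf x)$ be an integer polynomial in parameters $a_1,\dots,a_r$ and variables $x_1,\dots,x_k$, where $r,k\ge1$. There exist a weighted market, an affine map $\mathbf s(\mathbf a,K)$ with integer coefficients, and a positive integer $C$ with the following properties. For every positive integer vector $\mathbf a$ and every integer $K\ge C|\mathbf a|$, the vector $\mathbf s(\mathbf a,K)$ is a supply, and:*

1. *If $P(\mathbf a,\mathbf x)=0$ for a positive integer vector $\mathbf x$ with $K\ge C|\mathbf x|^2$, then there is a strong equilibrium at this supply.*
2. *If there is a weak equilibrium at this supply, then $P(\mathbf a,\cdot)$ has a root in positive integers, which can be read off from the allocation.*

**Example 1.** Take $P=(x_1+1)(x_2+1)-a$. The resulting market has an equilibrium at $\mathbf s(a,Ca^2)$ if and only if $a$ is composite. Every equilibrium allocation reveals a factor of $a$.

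We prove Theorem 1 in Section 4, after deriving its two main consequences.

**Theorem 2.** *There is a fixed weighted market for which it is NP-complete to decide whether a supply, given in binary, admits an equilibrium.*

*Proof.* Membership is Proposition 1. Manders and Adleman [15] proved that the following problem is NP-complete:

> *Given positive integers $a_1,a_2,a_3$ in binary, are there positive integers $x_1,x_2$ with $a_1x_1^2+a_2x_2=a_3$?*

Every solution has $|\mathbf x|\le|\mathbf a|$. Apply Theorem 1 to this equation and map $\mathbf a$ to $\mathbf s(\mathbf a,C|\mathbf a|^2)$. ∎

**Theorem 3.** *There are a fixed weighted market and a fixed integer vector $\mathbf t\ge0$ for which the following problem is undecidable: given a supply $\mathbf s$, does $\mathbf s+K\mathbf t$ admit an equilibrium for some integer $K\ge0$? It remains undecidable under the promise that an equilibrium exists either for all sufficiently large $K$ or for none.*

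*In particular, the set of supplies at which this market has an equilibrium is not definable in any expansion of $(\mathbb N,+)$ with a decidable first-order theory.*

*Proof.* We use the Davis–Putnam–Robinson–Matiyasevich theorem [16]:

> *For every recursively enumerable set $A$ of positive integers, there is an integer polynomial $P$ such that $a\in A$ if and only if $P(a,\cdot)$ has a root in positive integers.*

Choose an undecidable $A$, apply Theorem 1, and let $\mathbf t$ be the coefficient of $K$ in $\mathbf s(a,K)$. It is nonnegative because $\mathbf s(a,K)\ge0$ for all large $K$. Start the progression at $\mathbf s(a,Ca)$. If $a\in A$, all sufficiently late terms have an equilibrium. Otherwise, no term has one. A formula defining the set in a decidable theory would let us distinguish these cases. ∎

The markets we construct are very large. We leave open how few buyers suffice, and whether perfect complements with multiple copies can behave in the same way.

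## 4 From Equations to Markets

A budget constraint multiplies integer quantities by real prices. We first put polynomial inequalities into a matching form.

**Definition 2 (Sandwich System).** A *sandwich system* has variables $x_t$ and real unknowns $\mathbf d=(d_v)_{v\in V}$. It is a finite list of constraints
$$\ell(\mathbf d)<x_t\,d_v<\ell'(\mathbf d),$$
where $\ell,\ell'$ are homogeneous linear forms and each coefficient is an integer or one of the parameters $a_i$. Its *shape* consists of $V$ and the list of pairs $(t,v)$.

**Lemma 1.** *Let $F(\mathbf a,\mathbf x)$ be an integer polynomial. There is a sandwich system, involving every $x_t$, with the following property. For positive $\mathbf a$ and real $\mathbf x$, it has a solution $\mathbf d\ge0$ if and only if every $x_t$ is positive and $F(\mathbf a,\mathbf x)<0$. The shape depends only on the numbers of parameters and variables and on a bound for the degree of $F$.*

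*Proof.* Take unknowns $d_\mu^-,d_\mu^+$ for every monomial $\mu$ in $(\mathbf a,\mathbf x)$ within the degree bound, which we assume is at least 1. For the constant monomial use a single unknown $d_1^-=d_1^+=d_1$. Write every other monomial as $\mu=y\nu$, where $y$ is a variable or a parameter, and impose
$$d_\mu^-<y\,d_\nu^-,\qquad y\,d_\nu^+<d_\mu^+.$$
If $F=\sum c_\mu\mu$, impose also
$$\sum_{c_\mu>0}c_\mu d_\mu^+<\sum_{c_\mu<0}|c_\mu|\,d_\mu^-.$$

$(\Rightarrow)$ The inequalities $0\le d^-_{x_t}<x_td_1$ give $d_1>0$ and $x_t>0$. Induction on the degree gives $d_\mu^-\le\mu\,d_1\le d_\mu^+$. Hence $F\,d_1<0$.

$(\Leftarrow)$ Take $d_\mu^\pm=(1\pm\delta)^{\deg\mu}\mu$ for a small $\delta>0$.

Finally we convert the inequalities into sandwiches. An inequality containing a variable is completed by 0 on the left or by a fresh unknown on the right. An inequality $\ell<\ell'$ without a variable becomes $\ell<x_1d'<\ell'$ with $d'$ fresh. The new constraints imply the old ones, and the solution above extends to them. ∎

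**The system.** Let $D=\max(\deg P,2)$, introduce further variables $x_{k+1},\dots,x_{2k}$, and put
$$F=\Lambda^{2D}\Big(P^2+\sum_{t=1}^k(x_t^2-x_{k+t})^2\Big)-1.\tag{1}$$
The squarefree integer $\Lambda$ is chosen below. Apply Lemma 1 with degree bound $2D$, so that the shape does not depend on $\Lambda$. Add to $V$ four dummy unknowns that occur in no constraint.

Fix an integer $H\ge|V|+12$ with $H\equiv4\pmod{12}$, and let $q=(H-1)/3\ge5$. Define
$$L_3=H(4K+1),\qquad L_4=H(3K+1),\qquad U=3L_3+3q=4L_4-1.$$
Thus $U$ is divisible by 3 and $U\le16HK$.

**The idea.** Every buyer will receive weight about $U$ and pay about $1/U$ per unit of weight. Four *keepers* can afford their bundles only if certain *tokens* are sold at a discount. These discounts play the role of $\mathbf d$. A *guard* could use a discount to buy a better bundle, unless a second kind of good carries a proportional surcharge. A *tester* pays this surcharge on a variable number of copies, which produces the term $x_td_v$.

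**The market.** Buyers are grouped into *classes*. The keepers form one class, and every other class consists of identical buyers. A kind is *private* if only one class accepts it. Along with each buyer we describe a *planned bundle*, which depends on $\mathbf x$. In the formulas, $R$ is the size of the buyer's own class.

- **Tokens.** For each $v\in V$ there are $q$ kinds of weight 3 with one copy each, called the *$v$-tokens*. The total weight of all tokens is $T=3q|V|$. All other kinds are called *bulk* kinds.

- **Keepers.** The four keepers accept one common *plain* kind of weight 3 and one common *cheap* kind of weight 4. For each $v$, keeper $\min(i,4)$ also accepts the $i$-th $v$-token. A keeper's planned bundle has $L_4/4$ cheap items and $L_4$ items of weight 3. The latter are all the tokens it accepts, together with plain items. The bundle has weight $U+1$.

- **Testers.** For each variable $x_t$, list the constraints containing it as
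$$\ell_h(\mathbf d)<x_td_{v_h}<\ell_h'(\mathbf d),\qquad h=1,\dots,e.$$
Create new *plain* kinds of weight 3, numbered $0,\dots,e$. For each $h$ create two classes $h^+$ and $h^-$, associated respectively with the linear forms
$$x_td_{v_h}-\ell'_h(\mathbf d)\qquad\text{and}\qquad \ell_h(\mathbf d)-x_td_{v_h}.$$
Class $h^+$ accepts plain kind $h-1$, and class $h^-$ accepts plain kind $h$. Each class also accepts a private kind of weight 4 and, for every $v\in V$, one kind of weight 3 that we call *linked to $v$*. Classes $h^+$ and $h^-$ share their kind linked to $v_h$. All other linked kinds are distinct.

  If the form of a class is $\sum_v z_vd_v$, a member's planned bundle has $4K+1+\Lambda z_v/R$ items of the kind linked to $v$, for each $v$. It also has $3(3K+1)$ private items, and enough plain items to make its weight $U$.

- **Guards.** Each linked or plain kind has a class of guards. They accept that kind, a private kind of weight 4 and, if the kind is linked to $v$, all $v$-tokens. A planned bundle has $2HK+2$ items of the guarded kind and $3HK/2+H-2$ private items. Its weight is $U-1$.

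  There is one exception for each variable $x_t$. Its plain kinds $0$ and $e$ have a single common class, the *end guards*. They accept both kinds and split their $2HK+2$ items into $HK+1+\Lambda x_t/R$ of kind $0$ and $HK+1-\Lambda x_t/R$ of kind $e$.

  The cheap kind also has a class of guards, who accept it and a private kind of weight 3. Their planned bundle has $3HK/2+H-1$ cheap items and $2HK+1$ private items. Its weight is $U$.

**Class sizes.** Let $c$ be the number of classes, and put
$$G=144cH,\qquad B=c(G+3T)+T+2.$$
These numbers depend only on the shape and on $H$. List the guard classes first and the tester classes after them. Give them prime sizes $R_1,R_2,\dots$ with
$$R_j>B\,(5+R_1+\dots+R_{j-1}).\tag{2}$$
Let $\Lambda$ be the product of these primes. This fixes both the market and the polynomial (1).

**The supply.** Let $\mathbf s(\mathbf a,K)$ be the sum of the planned bundles. This sum does not depend on $\mathbf x$: whenever the total of one class for some kind contains the term $\Lambda x_t$, the total of exactly one other class contains $-\Lambda x_t$, and conversely. The supply is affine in $(\mathbf a,K)$ with integer coefficients.

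For integer $\mathbf x$ the planned quantities are integers. A tester's number of plain items is $4(H-3-|V|)K+O(|\mathbf a|+|\mathbf x|)$. We can therefore choose $C$ so that, whenever $K\ge C|\mathbf a|$ and $K\ge C|x_t|$ for all $t\le2k$,
$$\text{each planned bundle has at least $K$ items of every bulk kind that its buyer accepts.}\tag{3}$$
In particular, (3) holds for $\mathbf x=0$. Every bulk kind is accepted by a class of more than $144H$ buyers, so its supply weighs at least $3U$.

The next lemma shows that an equilibrium cannot avoid the planned utilities. It is proved in the appendix.

**Lemma 2.** *If $C$ is large enough and $K\ge C|\mathbf a|$, then in every weak equilibrium at $\mathbf s(\mathbf a,K)$:*

- *Every item is held by a buyer who accepts it.*
- *Every tester and every guard has its planned utility.*
- *The keepers hold all the tokens.*

*Proof of Theorem 1.* Define the *excess* of a bundle by $\pi(Y)=U\,p(Y)-w(Y)$. Excess is additive, and $Y$ is affordable exactly when $\pi(Y)\le U-w(Y)$.

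**Part 1.** Extend the given root by $x_{k+t}=x_t^2$. Then $F=-1$, so the sandwich system has a solution $\mathbf d\ge0$, which is necessarily nonzero. Set the four dummy unknowns equal to the largest coordinate. For a small $\varepsilon>0$, rescale $\mathbf d$ so that
$$\sigma:=\sum_v d_v=3+5L_4\varepsilon.$$
Then $d_v\le\sigma/4$ for every $v$. Allocate the planned bundles, and define prices through the excess of each item:

| Item | Excess |
|---|---|
| Plain | $\varepsilon$ |
| Linked to $v$ | $\varepsilon+d_v/L_3$ |
| Cheap | $\varepsilon-1/L_4$ |
| One of the first four $v$-tokens | $\varepsilon-d_v/4$ |
| Any other token | $\varepsilon$ |

Price each private kind so that the members of its class spend exactly 1. This is possible because they have identical bundles. The estimates below show that these prices are positive.

- **Items sold.** The planned bundles add up to the supply.

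- **Budgets exhausted.** Only the keepers need checking. Each has weight $U+1$ and excess $\frac54L_4\varepsilon-\frac14-\frac\sigma4=-1$.

- **Optimality for each buyer.** An item of weight 4 with excess above $-1/L_4$ costs more than $1/(U+1)$ per unit of weight. So does any item with positive excess. There are four cases.

*Case 1: a tester.* Its items of weight 3 have total excess at most
$$\frac\sigma H+\frac{\Lambda}{RL_3}\sum_vz_vd_v+\varepsilon U.$$
As $\varepsilon\to0$, the first term tends to $3/H$ and the second to a negative number. For small $\varepsilon$ the total is thus below $3/H$. Each of the $3(3K+1)$ private items then has excess above $-1/L_4$. Hence the tester cannot afford accepted weight $U+1$ or more.

*Case 2: a guard of the cheap kind.* Its bundle has excess zero and the cheap items have negative excess, so its private items have positive excess. Again, accepted weight $U+1$ or more is unaffordable.

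*Case 3: any other guard.* Put $d=d_v$ if it guards a kind linked to $v$, and $d=0$ otherwise. Its guarded items have excess $\gamma=(d+L_3\varepsilon)/(3L_3)$ per unit of weight. For small $\varepsilon$ and large $C$,
$$0<\gamma\le\frac{0.8}{U-3q}<\frac1{U-1}.$$
Its bundle has weight $U-1$ and excess 1, so its private items have excess at least $\gamma$ per unit of weight. An accepted bundle of weight at least $U$ contains bulk weight at least $U-3q=3L_3$. Its excess is at least $3L_3\gamma-d>0$, so it is unaffordable.

*Case 4: a keeper.* The discounts on its tokens reduce their price by $\sigma/(4U)<0.8/U$ in total. Before these discounts, everything it accepts costs more than $1/(U+1)$ per unit of weight. Accepted weight $U+2$ or more therefore costs more than $\frac{U+2}{U+1}-\frac{0.8}U>1$.

Copies of a kind have the same price, so this is a strong equilibrium.

**Part 2.** Take a weak equilibrium and apply Lemma 2. We determine the total holdings of each class, and then examine the prices.

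*Holdings.* Each class holds all of its private kind. For a guard class other than the end guards, the utility then determines the total holding of the guarded kind, which is as planned. The supplies now force the planned totals for the keepers, and for every linked kind accepted by only one tester class.

Fix a variable $x_t$ and its constraints $h=1,\dots,e$. Let $\xi_h\in\frac1\Lambda\mathbb Z$ be the value of $x_t$ at which the planned total of class $h^+$ for its kind linked to $v_h$ equals the actual total. By the supply of that kind, the total of $h^-$ also agrees with the plan at $\xi_h$. By their utilities, so do the plain totals of both classes. For $0<h<e$, the supply of plain kind $h$ now gives $\xi_h=\xi_{h+1}$. Call the common value $x_t$. The end guards hold the remainder, so all class totals agree with the plan at $\mathbf x$.

If the end guards of $x_t$ have class size $R'$, nonnegativity of their holdings gives $|\Lambda x_t|\le R'(HK+1)$. By (2), this is at most $RK/2$ for every tester class size $R$. Comparing with (3) at $\mathbf x=0$, each tester class holds at least $RK/2\ge U$ items of every kind it accepts.

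*Prices.* Let $d_v$ be the larger of 0 and the negative of the total excess of the $v$-tokens.

A guard with utility $U-1$ cannot afford any $U/3$ items of a kind it guards, so any such set has positive excess. If the kind is linked to $v$, the guard also cannot afford any $L_3$ of these items together with the $v$-tokens. Similarly, a buyer with utility $U$ cannot afford any $L_4$ accepted items of weight 4, so any such set has excess above $-1$.

Averaging over subsets gives the following bounds for every set $Y$ of items of one kind:

- If the kind is plain and $|Y|\ge U/3$, then $\pi(Y)>0$.
- If the kind is linked to $v$ and $|Y|\ge U/3$, then $\pi(Y)>|Y|\,d_v/L_3$.
- If the kind is cheap or is private to a tester class, and $|Y|\ge L_4$, then $\pi(Y)>-|Y|/L_4$.

The keepers together hold weight $4(U+1)$, so their total excess is at most $-4$. They hold $L_4$ cheap items, at least $U/3$ plain items, and all tokens. It follows that $\sigma=\sum_vd_v>3$.

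A tester class has total excess at most zero. Therefore
$$0>\sum_v\big(R(4K+1)+\Lambda z_v\big)\frac{d_v}{L_3}-\frac{3R(3K+1)}{L_4}
=\frac{R(\sigma-3)}H+\frac\Lambda{L_3}\sum_vz_vd_v.$$
Thus $\sum_vz_vd_v<0$ for every tester class, which says that $\mathbf d$ solves the sandwich system.

*The root.* By Lemma 1, every $x_t$ is positive and $F(\mathbf a,\mathbf x)<0$. Since each $x_t$ lies in $\frac1\Lambda\mathbb Z$, the number $F+1$ is a nonnegative integer, and so it is zero. Hence $P=0$ and $x_t^2=x_{k+t}$ for $t\le k$. The square of the denominator of such an $x_t$ divides the squarefree number $\Lambda$, so $x_t$ is an integer. ∎

Every supply in Theorem 1 has an envy-free and Pareto optimal allocation, namely the plan at $\mathbf x=0$. That plan gives each item to a buyer who values it most. Members of one class have bundles of equal weight, and the bundle of a buyer from any other class contains at least $K$ items that they do not accept. The hardness in Theorems 2 and 3 thus persists when such an allocation is given with the input.

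## 5 Appendix

**Lemma 2 (restated).** *If $C$ is large enough and $K\ge C|\mathbf a|$, then in every weak equilibrium at $\mathbf s(\mathbf a,K)$, every item is held by a buyer who accepts it, every tester and guard has its planned utility, and the keepers hold all the tokens.*

*Proof.* Let $u_i$ be the equilibrium utility of buyer $i$. Let $\bar u_i\in\{U-1,U,U+1\}$ be its utility in the plan at $\mathbf x=0$. All items together weigh $\sum_i\bar u_i$ and cost at most $n$. Asymptotic notation refers to $K\to\infty$ with the market fixed. The estimates are uniform in $\mathbf a$ and in the equilibrium.

We repeatedly use the following fact, obtained by taking items in increasing order of price per unit of weight:

$(*)$ If $0\le y<w(A)$, then $A$ has a subset of weight in $(y,y+4]$ whose price per unit of weight is at most $p(A)/w(A)$.

*Step 1: every utility is $(1+o(1))U$.* For each bulk kind, consider the average price per unit of weight of its whole supply. Let $\beta_i$ be the least such average among the bulk kinds that $i$ accepts. Pricing the planned bundles at these averages gives
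$$\sum_i(U-1-T)\beta_i\le n.$$
Each bulk supply weighs at least $3U$, so $(*)$ gives $u_i\ge\min(1/\beta_i,3U)-4$, where $1/0=\infty$. Also $\sum_iu_i\le n(U+1)$. With $f(\tau)=\tau+\min(1/\tau,3)$, these inequalities yield
$$\sum_if(U\beta_i)\le2n+o(1).$$
We have $f\ge2$ on $[0,\infty)$, and $f(\tau)\to2$ forces $\tau\to1$. Hence $U\beta_i\to1$ and $u_i\ge(1-o(1))U$ for all $i$. The bound on $\sum_i u_i$ gives the matching upper estimate.

*Step 2: two price inequalities.* Suppose that buyer $i$ accepts all items of $Y$, holds none of them, and $0<w(Y)\le u_i$. Then
$$p(Y)>\frac{w(Y)-4}{u_i}.\tag{4}$$
Indeed, apply $(*)$ to the accepted items that $i$ holds, with $y=u_i-w(Y)$. The resulting subset costs at most $(u_i-w(Y)+4)/u_i$. Its union with $Y$ is strictly better than $X_i$, and so costs more than 1.

Suppose instead that $i$ accepts and holds all items of $Y$. Then
$$p(Y)<\frac{w(Y)+4}{u_i-2T}.\tag{5}$$
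This is clear if $w(Y)\ge u_i-2T$. Otherwise, take another member $i'$ of the same class. It accepts the same bulk kinds and does not envy $i$, so $u_{i'}\ge u_i-T$. It therefore holds accepted bulk items of weight at least $u_i-2T$ and price at most 1. By $(*)$, some subset of them is heavier than $Y$ and costs at most the right side of (5). Exchanging $Y$ for this subset would improve $X_i$, so the subset costs more than $Y$.

*Step 3: every item is held by a buyer who accepts it.* Call an item $g$ *typical* if its price lies between $0.99\,w(g)/U$ and $1.01\,w(g)/U$. We first show that all but $o(U)$ items are typical.

Fix $0<\delta<0.01$. For large $K$, a buyer accepts fewer than $\lceil4/\delta\rceil$ items outside its bundle with price below $(1-\delta)w(g)/U$, since a set of that many would violate (4). Every bulk item is accepted by at least two buyers, and there are $O(1)$ tokens. So only $O(1/\delta)$ items have such a low price. Moreover,
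$$\sum_g\Big(p(g)-(1-\delta)\frac{w(g)}U\Big)\le\delta n+o(1).$$
The negative terms total $o(1)$, and each item priced above $1.01\,w(g)/U$ contributes at least $0.03/U$. There are thus $O(\delta U)+o(U)$ items of this last sort. As $\delta$ is arbitrary, the claim follows.

Consequently, every buyer holds many typical items that it accepts. It also accepts a bulk kind of each weight, and there are many typical items of both kinds that it does not hold. Let it give up typical accepted items of total weight $y\in[8,11]$ and take typical accepted items of total weight $y+\Delta$, where $\Delta\in\{-2,1\}$. This is possible because every integer from 6 onward is a sum of threes and fours. The exchange changes its utility by $\Delta$ and its spending by at most $(\Delta+0.23)/U$.

Suppose that an item $g$ is not held by a buyer who accepts it. Some buyer accepts $g$, and would gain by making the exchange with $\Delta=-2$ and adding $g$. Hence $p(g)>1.77/U$, and $g$ is sold. But its holder can then discard $g$ and pay for the exchange with $\Delta=1$, a contradiction.

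*Step 4: utilities are within $B$ of the plan.* Join two classes if they accept a common bulk kind, and fix a connected component of this graph. We claim that the sorted list of its buyers' utilities has no gap of length $G+2T$ or more.

Suppose it has one. Call the buyers above the gap *rich* and those below it *poor*. Utilities within a class differ by at most $T$, so no class is split. Let $i$ be rich and $j$ poor, and let $Y$ be the set of bulk items held by $i$ and accepted by $j$. As $Y$ is affordable, $w(Y)\le u_j$. If $Y$ is nonempty, (4) for $j$ and (5) for $i$ give
$$w(Y)\,(u_i-2T-u_j)<4(u_i+u_j)\le9U.$$
Thus $w(Y)\le9U/G\le K/c$. Summing over the poor classes, a rich buyer holds weight at most $K$ of the bulk kinds accepted by poor buyers.

Let $n^+$ be the number of rich buyers. Let $b$ be the number of them who accept a bulk kind that a poor buyer also accepts. By connectivity, $b\ge1$. Let $W$ be the total weight of the bulk kinds accepted only by rich buyers. The plan and (3) give
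$$W\le n^+(U+1)-3Kb,$$
while the equilibrium gives
$$W\ge n^+(1-o(1))U-T-Kb.$$
Hence $2K\le o(U)$, which is impossible for large $K$. This proves the claim.

Utilities in a component therefore differ by at most $c(G+3T)$. By Step 3, the component holds the same bulk items as in the plan. Only tokens can move between components, so
$$\Big|\sum_{i\text{ in the component}}(u_i-\bar u_i)\Big|\le T.\tag{6}$$
Since planned utilities differ by at most 2, we obtain $|u_i-\bar u_i|\le B$ for every buyer. The class sizes affect how large $K$ must be, but they do not affect this bound.

*Step 5: the utilities are as planned.* The members of a tester or guard class are identical, so they have a common integer deviation $u_i-\bar u_i$. Suppose that some such deviation in a component is nonzero, and take the largest tester or guard class in the component for which this happens. If its size is $R_j$, it contributes at least $R_j$ in absolute value to the sum in (6). The smaller classes and the keepers contribute at most $B(4+R_1+\dots+R_{j-1})$. By (2), the sum exceeds $B>T$ in absolute value, a contradiction.

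All testers and guards thus have their planned utilities. A component without keepers has total utility equal to its bulk weight, and so holds no token. In the remaining component, only the keepers accept tokens. This completes the proof. ∎
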